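# ESTIMATING THE ERROR LAW OF A FUNCTIONAL WEISSMAN ESTIMATOR

Claude

*Autonomous unpublished manuscript*

Abstract:

- With a functional covariate, estimators of the conditional tail index typically converge at logarithmic rates, and their error is dominated by a smoothing bias that existing limit theorems assume away. We show that the whole distribution of this error, at a random covariate, can be recovered from held-out exceedances, for any Weissman-type estimator and with no smoothness in the covariate. Suppose that the error, normalized by an unknown $\varepsilon\to0$, has a continuous limit law and a bounded exponential moment. Let $k$ be the expected number of exceedances and $\eta$ a known bound on their departure from the Pareto law. If $\log(1/\varepsilon)=o(\log k)$ and $\eta/\varepsilon=o(\min(1,\varepsilon\log k)^m)$ for every $m$, our intervals for the conditional tail index have asymptotically exact coverage and match those of an oracle who knows the error law. For limit laws supported on a compact interval, this condition is also necessary for any uniformly valid method to match the oracle. For such laws, with Pareto tails and away from the critical exponents, we identify and attain the best confidence bound at polynomial rates. The intervals extend to conditional extreme quantiles when the error of the intermediate quantile is negligible. Coverage is averaged over the covariate of a new exceedance, or over a new covariate if the intermediate quantile is consistent.

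Key-Words:

- *heavy-tailed distribution; functional random covariate; extreme quantile; confidence interval; moment problem.*

AMS Subject Classification:

- 62G15, 62G20, 62G32.

## 1. INTRODUCTION

An estimate of an extreme quantile, such as a design flood or a solvency capital, cannot be compared with observations of the same size, since there are none. A statement of its accuracy is therefore as important as its value. For a heavy-tailed variable, the standard estimator of Weissman [20] extrapolates an intermediate quantile, the anchor, by means of an estimated tail index. Its accuracy is essentially that of the estimated index.

This method has been adapted to finite-dimensional covariates by Daouia *et al.* [6] and to functional covariates by Gardes and Girard [8]. See Chaouch and Bouchentouf [4] for recent work on dependent curves and Engelke *et al.* [7] for a review. Gardes and Stupfler [9] integrate the extrapolation over a range of anchors and show that the resulting estimator inherits the limit law $\Gamma$ of the tail index estimator. To identify $\Gamma$, they require the oscillation of the conditional log-quantile over the smoothing ball to be negligible relative to the sampling error.

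This requirement is severe in infinite dimension. For common processes, a ball containing any data at all has a radius of logarithmic order, and pointwise rates of convergence are logarithmic (Mas [16]). One must then either use only a logarithmic number of extremes, chosen according to the unknown smoothness, or accept an error of unknown size and shape. In ordinary regression, the data cannot in general reveal the size of a smoothing bias; see Low [15], Genovese and Wasserman [10] and, for coverage averaged over the covariate, Barber [2].

The goal of this paper is to determine when $\Gamma$ can be estimated, bias included. Log-excesses of a heavy-tailed variable are nearly exponential. After division by an estimated tail index, they form a mixture of exponentials whose mixing law is the law of the estimation error. This law collapses to a point as the estimator converges, so it has to be recovered at its own unknown scale $\varepsilon$, while the exponential approximation is itself imperfect. Theorems 3.2 and 3.3 give a necessary and sufficient condition for this to be possible without regularity in the covariate. The condition favors slow rates. In particular, when $\varepsilon$ is at least of order $1/\log k$, where $k$ is the number of exceedances, it only asks that the extreme-value bias be negligible relative to the error. Theorem 3.4 shows what replaces exact inference at polynomial rates.

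Several of our tools come from other areas. Detecting heterogeneity through overdispersion is classical (Cox [5]), and so is the estimation of exponential mixtures (Jewell [12]). In Gaussian regression with known variance, Li [14] obtained honest confidence balls and a barrier of order $n^{-1/4}$. Cai *et al.* [3] built rate-adaptive bands with average coverage. The closest works are on empirical Bayes inference: Armstrong *et al.* [1] derive average-coverage critical values from a few moments of the bias, and Ignatiadis and Wager [11] invert a confidence band for a marginal law, a device that we borrow. Comparison of mixing laws through their moments is used as in Kong and Valiant [13] and Wu and Yang [21]. Our contribution is the sharp theory for a collapsing mixing law and an approximate kernel, together with its consequences for extremes. In that field, Peng *et al.* [18] and Yang [22] have recently tested parametric and constant models for the conditional tail index. We know of no earlier estimator of the error law.

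The paper is organized as follows. Section 2 defines the error law and our intervals, and Section 3 states their properties. Section 4 applies them to the estimator of [9]. Proofs are given in Section 5 and auxiliary results in the Appendix.

## 2. THE ERROR LAW: DEFINITION AND ESTIMATION

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ in $\mathcal E\times(0,\infty)$, where $\mathcal E$ is a Polish space, and let $\mathbb P_X$ be the law of $X$. The conditional survival function $S(\cdot|x)$ is assumed continuous and regularly varying with index $-1/\gamma(x)<0$. We put $Q(\beta|x)=\inf\{y>0\,|\,S(y|x)\le\beta\}$. Outside Section 4, the dependence on $x$ is only assumed measurable. Laws on the real line are identified with their distribution functions, and $H^{\leftarrow}$ is the left-continuous inverse of $H$.

### 2.1. The error law of a Weissman-type estimator

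We are given an estimator of the form
$$\check Q(\beta|x)=q(x)\,(u/\beta)^{g(x)},$$
called the pilot. Here $u\in(0,1/2]$, $g(x)>0$ estimates $\gamma(x)$, and $q(x)>0$ estimates $Q(u|x)$. The pilot is computed from an independent sample and is treated as nonrandom. It may abstain at $x$ by setting $q(x)=\infty$. All objects may depend on $n$. Define
$$p(x)=S(q(x)|x),\qquad \bar p=\mathbb E\,p(X)>0,\qquad k=n\bar p,\qquad \mathbb P^*(dx)=\frac{p(x)}{\bar p}\,\mathbb P_X(dx).$$
Thus $\mathbb P^*$ is the law of the covariate of a new exceedance. If the anchor is consistent, in the sense that $\mathbb E|p(X)/u-1|\to0$, then the total variation distance between $\mathbb P^*$ and $\mathbb P_X$ tends to 0.

We measure the error of the pilot by
$$V(x)=\frac{\gamma(x)-g(x)}{\gamma(x)+g(x)}\in(-1,1),\qquad\text{so that}\qquad \gamma(x)=\frac{g(x)}{a(V(x))},\quad a(v):=\frac{1-v}{1+v}.$$
The *error law* $G$ is the law of $V$ under $\mathbb P^*$. The quality of the Pareto approximation is described by a number $\eta\in[0,1/2]$.

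$(H_\eta)$ For all $x$ outside a set of $\mathbb P^*$-probability at most $1/n$, and all $\lambda\ge1$,
$$\lambda^{-(1+\eta)/\gamma(x)}\le\frac{S(\lambda q(x)|x)}{S(q(x)|x)}\le\lambda^{-(1-\eta)/\gamma(x)}.$$

In the notation of [9], these inequalities hold when $|\Delta(t|x)|\le\eta\gamma(x)/2$ for all $t\ge1/p(x)$. Hence $\eta$ is a bound on the usual extreme-value bias.

### 2.2. Estimation of the error law

Let $K$ be the number of indices such that $Y_i>q(X_i)$. For these indices put $Z_i=\log(Y_i/q(X_i))/g(X_i)$, and let $\widehat L$ be the empirical survival function of the $Z_i$. For a law $H$ on $(-1,1)$, set
$$L_H(z)=\int e^{-a(v)z}H(dv),\qquad z\ge0.$$
If the tails are exactly Pareto, the $Z_i$ have survival function $L_G$. Given $\zeta\in(0,1)$, put $\widehat\delta=1/n+\sqrt{\log(2/\zeta)/(2K)}$ and
$$\mathcal H=\Big\{H\ \Big|\ L_H((1+\eta)z)-\widehat\delta\le\widehat L(z)\le L_H((1-\eta)z)+\widehat\delta\ \text{ for all }z\ge0\Big\}.$$
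If $K=0$ or this set is empty, let $\mathcal H$ contain all laws on $(-1,1)$. For $\alpha\in(0,1/2)$, define
$$\widehat t^-=\inf_{H\in\mathcal H}H^{\leftarrow}(\alpha),\qquad \widehat t^+=\sup_{H\in\mathcal H}H^{\leftarrow}(1-\alpha),$$
$$\widehat\gamma^\pm(x)=\frac{g(x)}{a(\widehat t^\pm)},\qquad \widehat Q^\pm(\beta|x)=q(x)\,(u/\beta)^{\widehat\gamma^\pm(x)}.$$
By monotonicity, the constraints need only be checked on either side of each $Z_i$. Thus $\mathcal H$ is described by finitely many inequalities that are linear in $H$.

## 3. MAIN RESULTS

Our first result is nonasymptotic. Let $d_W$ be the Wasserstein distance of order 1, and put
$$\delta=2/n+2\sqrt{\log(2/\zeta)/k}.$$
Probabilities under $\mathbb P^*$ or $\mathbb P_X$ always refer to a new covariate, the data being held fixed.

**Theorem 3.1.** *Assume $(H_\eta)$.*

(i) *With probability at least $1-\zeta$ we have $G\in\mathcal H$. On this event, for every $\alpha$,*
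$$\mathbb P^*(\gamma>\widehat\gamma^+)\le\alpha\qquad\text{and}\qquad\mathbb P^*(\gamma<\widehat\gamma^-)\le\alpha.$$

(ii) *The following holds with probability at least $1-\zeta-e^{-k/8}$. Whenever $m\ge2$ is even, $|v_0|\le1$ and $R\in(0,2]$ satisfy $\int(v-v_0)^mG(dv)\le R^m$ and $\eta+\delta\le(R/6)^m$, every $H\in\mathcal H$ satisfies*
$$d_W(H,G)\le 26R/m\qquad\text{and}\qquad\int(v-v_0)^mH(dv)\le2R^m.$$

The error law is thus known about $m$ times more precisely than the size $R$ of the error, and $m$ can be taken larger as the pilot converges more slowly. Replacing $\zeta$ by $\zeta/N$ makes (i) simultaneous over $N$ pilots. One may therefore select a bandwidth or a semi-metric by the length of the interval. One may also obtain coverage within each of $N$ given groups of covariates, by letting the pilot abstain outside a group.

For the asymptotic results we assume, as in [9, Theorem 3.1], that the error has a limit law.

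$(H_\Gamma)$ There are sequences $v_n\to0$ and $0<\varepsilon_n\to0$ such that, under $\mathbb P^*$, the variable $W_n=(V-v_n)/\varepsilon_n$ converges in distribution to a continuous law $\Gamma$. Moreover $\limsup_n\mathbb E^*e^{\kappa|W_n|}<\infty$ for some $\kappa>0$.

The procedure uses none of $v_n$, $\varepsilon_n$, $\kappa$ and $\Gamma$. Our key condition is
$$\log(1/\varepsilon_n)=o(\log k)\qquad\text{and}\qquad \eta/\varepsilon_n=o(\sigma_n^m)\ \text{ for all }m\ge0,\qquad\text{where }\sigma_n=\min(1,\varepsilon_n\log k).\tag{3.1}$$

**Theorem 3.2.** *Assume $(H_\eta)$, $(H_\Gamma)$ and (3.1), with $k\to\infty$, $\zeta\to0$ and $\log(2/\zeta)\le k^{1/4}$. Then, in probability,*
$$\sup_{H\in\mathcal H}\sup_t|H(t)-G(t)|\to0,\qquad \Gamma\Big(\frac{\widehat t^--v_n}{\varepsilon_n}\Big)\to\alpha,\qquad\Gamma\Big(\frac{\widehat t^+-v_n}{\varepsilon_n}\Big)\to1-\alpha,$$
*and $\mathbb P^*(\widehat\gamma^-\le\gamma\le\widehat\gamma^+)\to1-2\alpha$. If moreover $\beta_n/u\to0$ and*
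$$\log(p(X)/u)=o_{\mathbb P^*}\big(\varepsilon_n\log(u/\beta_n)\big),\tag{3.2}$$
*then, in probability,*
$$\mathbb P^*\Big(\widehat Q^-(\beta_n|X)\le Q(\beta_n|X)\le\widehat Q^+(\beta_n|X)\Big)\to1-2\alpha.$$
*If $\mathbb E|p(X)/u-1|\to0$, both coverage statements also hold under $\mathbb P_X$.*

Condition (3.1) has two regimes. If $\varepsilon_n\log k$ is bounded away from 0, it reduces to $\eta=o(\varepsilon_n)$. Below the scale $1/\log k$, the Pareto approximation must be more accurate, and it suffices that $\eta=o(\varepsilon_n^m)$ for all $m$.

Condition (3.2) says that the extrapolation error dominates the anchor error. It is automatic when $\bar p/u$ is bounded away from 0 and $\log(1/u)=o(\varepsilon_n\log(u/\beta_n))$, since $p\le1$ and $\mathbb P^*(p<t\bar p)\le t$ for all $t>0$.

We now show that (3.1) cannot be weakened, even by methods that make full use of the covariates. Let $\mathbb P_X$ be atomless and $q$ finite. Denote by $\mathcal P_n(\eta)$ the class of models with this covariate law in which $p\equiv u$ and the inequalities of $(H_\eta)$ hold at every $x$. In this class, $\mathbb P^*=\mathbb P_X$ and $k=nu$.

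An upper bound is any measurable function $\widetilde V$ of $x$ and the data. It is *valid* on a class if, under every model in the class, $\mathbb P_X(V>\widetilde V)\le\alpha$ with probability at least $1-\zeta$. By Theorem 3.1, $\widehat t^+$ is valid on $\mathcal P_n(\eta)$.

In the next two theorems, $\alpha$ and $\zeta$ are fixed, $k\to\infty$ and $\varepsilon_n\to0$. The law $\Gamma$ is continuous and its support is a compact interval. We write $G_n$ for its image under $w\mapsto\varepsilon_nw$. An oracle who knows $G_n$ uses the bound $\varepsilon_n\Gamma^{\leftarrow}(1-\alpha)$.

We call a real number $t$ *unavoidable* on $\mathcal P_n(\eta)$ if there is $c>0$ with the following property. For every sequence of bounds valid on $\mathcal P_n(\eta)$, there are models in $\mathcal P_n(0)$ with error law $G_n$ under which
$$\mathbb P_X(\widetilde V>\varepsilon_nt)\ge c\qquad\text{with probability at least }1-\zeta-o(1).$$

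**Theorem 3.3.** *If (3.1) fails then, along a subsequence, some $t>\Gamma^{\leftarrow}(1-\alpha)$ is unavoidable on $\mathcal P_n(\eta)$.*

In this setting, the oracle bound is therefore attainable if and only if (3.1) holds. At polynomial rates, the loss can be computed. For an integer $r\ge0$, let $\mathcal M_r$ be the set of laws on $\mathbb R$ that have the same moments as $\Gamma$ below order $2r$, and a moment of order $2r$ no larger than that of $\Gamma$. Define the Chebyshev–Markov bound
$$t_r(\alpha)=\sup_{\Lambda\in\mathcal M_r}\Lambda^{\leftarrow}(1-\alpha).$$
This function is monotone, and hence has at most countably many discontinuities.

**Theorem 3.4.** *Let $\eta=0$.*

(i) *Suppose that $r\ge1$, $k\varepsilon_n^{4r}\to\infty$ and $t_r$ is continuous at $\alpha$. Under any models in $\mathcal P_n(0)$ with error law $G_n$, we have $\widehat t^+\le\varepsilon_n(t_r(\alpha)+o(1))$ with probability at least $1-\zeta-o(1)$.*

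(ii) *If $r\ge0$ and $k\varepsilon_n^{4r+4}\to0$, every $t<t_r(\alpha)$ is unavoidable on $\mathcal P_n(0)$.*

For $\varepsilon_n=k^{-\xi}$, the optimal constant is thus a step function of $\xi$, equal to $t_r(\alpha)$ when $4r<1/\xi<4r+4$. It is infinite for $\xi>1/4$, which is the analogue of the barrier in [14]. It is Cantelli's bound for $1/8<\xi<1/4$. A single procedure attains all the finite steps.

Finally, some condition on the anchor is needed for quantiles, because its error can leave no trace in the data.

**Proposition 3.1.** *Let $\mathbb P_X$ be atomless, $q$ finite and $\beta<u/2$. Consider the models with $\gamma=g$, exact Pareto tails above $q$, and $u/2\le p\le3u/2$. Suppose that, in each of them, $\mathbb P_X(Q(\beta|X)>\widetilde Q(X))\le\alpha$ with probability at least $1-\zeta$. Then there is such a model, with $Q(\beta|\cdot)=\check Q(\beta|\cdot)$, in which*
$$\mathbb P_X\Big(\widetilde Q(X)\ge(3/2)^{\gamma(X)}Q(\beta|X)\Big)\ge\tfrac12-\alpha$$
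*with probability at least $1-\zeta-1/n$.*

## 4. APPLICATION TO THE INTEGRATED WEISSMAN ESTIMATOR

Let the pilot be computed from another sample of size $n$. Let $B(x,h)$ be the ball of radius $h$ for a measurable semi-metric, both possibly depending on $n$. Let $M_x$ be the number of training covariates in $B(x,h)$, and $\widehat Q_n(\cdot|x)$ the empirical quantile function of their responses.

When $M_x\ge\sqrt n$, let $g(x)$ be the local Hill estimator [9, (2.6)] based on the fraction $u$ of these responses. For a fixed $\tau\in(0,1]$ and a probability measure $\mu$ on $[\tau u,u]$, put
$$q(x)=\int\widehat Q_n(\beta|x)\,(\beta/u)^{g(x)}\mu(d\beta).$$
Then $\check Q$ is the integrated Weissman estimator [9, (2.4)]. When $M_x<\sqrt n$, the pilot abstains. We use the tuning
$$T=(\log\log n)^3,\qquad u=e^{-T},\qquad\eta=e^{-(\log\log n)^2},\qquad\zeta=1/n,$$
which does not depend on the constants in the following assumptions.

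$(H_U)$ There are $A\ge1$, $\rho<0$ and functions $b$ and $D$ such that, for all $x$ and all $y\ge A$,
$$\log S(y|x)=b(x)-\frac{\log y}{\gamma(x)}+\int_y^\infty D(t|x)\frac{dt}t,$$
with $|D(t|x)|\le At^\rho$, $|b(x)|\le A$ and $1/A\le\gamma(x)\le A$.

$(H_X)$ We have $\mathbb P_X\{x\,|\,\mathbb P_X(B(x,h))\ge2n^{-1/2}\}\to1$. Moreover, for some $C_0\ge1$ and $c_0>0$, and all $x$ and $x'\in B(x,h)$,
$$|\gamma(x')-\gamma(x)|+|b(x')-b(x)|\le\omega_n:=C_0(\log n)^{-c_0}.$$

Condition $(H_X)$ holds for every process with $s$-Hölder paths on $[0,1]$, with $h=(\log n)^{-s/2}$, when $\gamma$ and $b$ are Hölder continuous for the uniform norm. Indeed, the Hölder ball of radius $\log\log n$ is eventually covered by $n^{1/4}$ sets of diameter $h$, and those of probability below $2n^{-1/2}$ have total probability $o(1)$.

Let $\bar\gamma(x)$ be the mean of $\gamma(X)$ given $X\in B(x,h)$, with $\bar\gamma(x)=\gamma(x)$ if this ball is null. The smoothing bias is $B_n=(\gamma-\bar\gamma)/(2\gamma)$.

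**Theorem 4.1.** *Assume $(H_U)$ and $(H_X)$.*

(i) *We have $\mathbb P_X(\widehat\gamma^-\le\gamma\le\widehat\gamma^+)\ge1-2\alpha-o_{\mathbb P}(1)$ and*
$$\sup_{H\in\mathcal H}d_W(H,G)=O_{\mathbb P}(\omega_n/\log\log n).$$

(ii) *Suppose that $(H_\Gamma)$ holds with $(B_n,\mathbb P_X)$ in place of $(V,\mathbb P^*)$, and that $T\omega_n^2=o(\varepsilon_n)$. Then the coverage in (i) converges in probability to $1-2\alpha$. So does the $\mathbb P_X$-coverage of the interval for $Q(\beta_n|X)$, provided that $\beta_n\le1/n$ and $T\omega_n=o(\varepsilon_n\log(1/\beta_n))$.*

**Example.** Let $X=\sum_jj^{-1}\xi_je_j$, where $(e_j)$ is orthonormal in $L^2$ and the $\xi_j$ are independent and uniform on $[-1,1]$. Let $Y$ be conditionally Fréchet with $\gamma(X)=\exp(\sum_jj^{-\nu}\xi_j)$, where $\nu>3/2$. Use the semi-metric $\max_{j\le J}|\xi_j-\xi_j'|$, with $J=\lfloor\sqrt{\log n}\rfloor$ and $h=J^{-\nu}$.

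Balls centered in the support have probability at least $(h/2)^J=n^{-o(1)}$, and $\omega_n\asymp J^{1-\nu}$. A Taylor expansion gives
$$B_n=\tfrac12\sum_{j>J}j^{-\nu}\xi_j+O(h+\omega_n^2).$$
By Lindeberg's theorem and Hoeffding's inequality, (ii) applies with $\varepsilon_n=J^{1/2-\nu}$. The intervals are therefore asymptotically exact for every sequence $\beta_n\le1/n$, although the smoothing bias exceeds the sampling error by a power of $n$.

The convergences in this section are slow, and we make no claim about performance in small samples.

## 5. PROOFS OF THE MAIN RESULTS

### 5.1. Proof of Theorem 3.1

Given $K\ge1$, the $Z_i$ are independent with a common survival function $L$. By $(H_\eta)$,
$$L_G((1+\eta)z)-1/n\le L(z)\le L_G((1-\eta)z)+1/n.$$
The Dvoretzky–Kiefer–Wolfowitz inequality [17] states that $\mathbb P(\|\widehat L-L\|_\infty>t\,|\,K)\le2e^{-2Kt^2}$. Thus $G\in\mathcal H$ with probability at least $1-\zeta$. In that case $\widehat t^-\le G^\leftarrow(\alpha)$ and $\widehat t^+\ge G^\leftarrow(1-\alpha)$, which proves (i).

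Let $\Omega_n$ be the event that $K\ge k/2$ and $G$ satisfies the constraints defining $\mathcal H$. By Chernoff's bound, $\mathbb P(\Omega_n)\ge1-\zeta-e^{-k/8}$. On $\Omega_n$ we have $2\widehat\delta\le\delta$. Hence, with $\theta=(1-\eta)/(1+\eta)$, every $H\in\mathcal H$ satisfies
$$L_G(z/\theta)-\delta\le L_H(z)\le L_G(\theta z)+\delta,\qquad z\ge0.\tag{5.1}$$
Since $|zL_G'(z)|\le1/e$ and $\log(1/\theta)\le e\eta$, it follows that
$$\|L_H-L_G\|_\infty\le\eta+\delta.\tag{5.2}$$
Lemma A.2 now gives (ii). □

### 5.2. Proof of Theorem 3.2

We have $\mathbb P(\Omega_n)\to1$ and $\delta\le4k^{-3/8}$ for large $n$. Let $(H_n)$ be any nonrandom sequence of laws satisfying (5.1). The main task is to show that the law of $w=(v-v_n)/\varepsilon_n$ under $H_n$ converges to $\Gamma$.

*Step 1: comparison of generating functions.* Put $a_n=a(v_n)$ and
$$\psi_n(v)=\frac{a_n-a(v)}{2\varepsilon_n}=\frac{w}{(1+v)(1+v_n)},\qquad \Phi_H(s)=\int e^{s\psi_n}dH.$$
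With $z=s/(2\varepsilon_n)$, we have $\Phi_H(s)=e^{a_nz}L_H(z)$.

For large $n$, $\psi_n\le2|w|$ everywhere, and $|\psi_n|\le2|w|$ when $v\ge-1/4$. By $(H_\Gamma)$, the functions $\Phi_G(s)$ and $s\Phi_G'(s)$ are therefore bounded on $(0,\kappa/4]$, uniformly for large $n$. Also $\Phi_G(s)\to\int e^{sw}\Gamma(dw)$ on this interval.

Multiplying (5.1) by $e^{a_nz}$ gives
$$e^{-a_nz(1/\theta-1)}\Phi_G(s/\theta)-\delta e^{a_nz}\le\Phi_{H_n}(s)\le e^{a_nz(1-\theta)}\Phi_G(\theta s)+\delta e^{a_nz}.$$
Let $s_0=\min(1/2,\kappa/8)$ and $0\le s\le s_0\sigma_n$. Then $z\le1/\varepsilon_n$ and $z\le(\log k)/4$. Since $a_n\le5/4$ eventually, $\delta e^{a_nz}\le4k^{-1/16}$. Using (3.1) and $\sigma_n\ge\varepsilon_n$, we obtain, for every $m\ge0$,
$$\sup_{0\le s\le s_0\sigma_n}|\Phi_{H_n}(s)-\Phi_G(s)|=O\big(\eta/\varepsilon_n+k^{-1/16}\big)=o(\sigma_n^m).\tag{5.3}$$

*Step 2: identification of the limit.* By passing to subsequences, we may assume that $\sigma_n\to\sigma\in[0,1]$.

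Suppose that $\sigma>0$, and let $\Lambda$ be a vague limit point of the laws of $\psi_n$ under $H_n$. Fix $0<s<s_0\sigma$. The function $e^{sw}$ vanishes at $-\infty$, and (5.3) at a slightly larger argument gives uniform integrability at $+\infty$. Hence $\int e^{sw}d\Lambda=\int e^{sw}d\Gamma$. A measure is determined by its Laplace transform on an open interval, so $\Lambda=\Gamma$.

Suppose now that $\sigma=0$. Fix an even $m\ge2$, and put $s_n=s_0\sigma_n/m$ and $\chi_n=(e^{s_n\psi_n}-1)/s_n$. For $j\le m$,
$$\int\chi_n^j\,dH=s_n^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji\Phi_H(is_n).$$
By (5.3), $\int\chi_n^j\,d(H_n-G)\to0$.

Under $G$, $\chi_n-w\to0$ in probability. If $v\ge-1/4$, then $|\chi_n|\le2|w|e^{2s_n|w|}$. Otherwise $|\chi_n|\le1/s_n=O(1/\varepsilon_n)=O(|w|)$. By $(H_\Gamma)$, the first $m$ moments of $\chi_n$ under $G$ converge to those of $\Gamma$, and so do its first $m$ moments under $H_n$.

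In particular, $\chi_n$ is tight under $H_n$, and $\psi_n-\chi_n\to0$ in probability because $s_n\to0$. Every limit law of $\psi_n$ under $H_n$ thus shares its first $m-1$ moments with $\Gamma$. Since $m$ is arbitrary and $\Gamma$ has an exponential moment, this limit law is $\Gamma$.

In both cases, tightness of $\psi_n$ forces $v\to0$ in $H_n$-probability. Hence $w=\psi_n(1+v)(1+v_n)$ also converges in law to $\Gamma$.

*Step 3: coverage.* The sequence $(H_n)$ was arbitrary and $\Gamma$ is continuous. By Pólya's theorem, there are numbers $\xi_n\to0$ such that, on $\Omega_n$,
$$\sup_{H\in\mathcal H}\sup_t\big|H(t)-\Gamma((t-v_n)/\varepsilon_n)\big|\le\xi_n.$$
It follows that $|\Gamma((H^\leftarrow(s)-v_n)/\varepsilon_n)-s|\le\xi_n$ for all $H\in\mathcal H$ and $s\in(0,1)$. This proves the first three limits. It also shows that
$$\mathbb P^*(\widehat t^-\le V'\le\widehat t^+)\to1-2\alpha\quad\text{in probability}\tag{5.4}$$
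for any nonrandom functions $V'$ such that $V'-V=o_{\mathbb P^*}(\varepsilon_n)$. Taking $V'=V$ settles the case of the tail index.

For quantiles, define $\gamma'$ by $Q(\beta_n|x)=q(x)(u/\beta_n)^{\gamma'(x)}$. By (3.2), $\mathbb P^*(p>\beta_n)\to1$. Applying $(H_\eta)$ with $\lambda=Q(\beta_n|x)/q(x)$ yields, with $\mathbb P^*$-probability tending to 1,
$$\frac{\gamma'}{\gamma}=\frac{\log(p/\beta_n)}{\log(u/\beta_n)}\,(1+O(\eta))=1+o_{\mathbb P^*}(\varepsilon_n).$$
Apply (5.4) to $V'=(\gamma'-g)/(\gamma'+g)$. The last assertion of the theorem follows from the closeness of $\mathbb P^*$ and $\mathbb P_X$ in total variation. □

### 5.3. Proofs of Theorems 3.3 and 3.4 and of Proposition 3.1

For a continuous survival function $F$ on $[0,\infty)$, let $\mathsf K_F$ be the following conditional law of $Y$ given $X=x$. With probability $1-u$, $Y$ is uniform on $(0,q(x))$. With probability $u$, $Y=q(x)e^{g(x)Z}$, where $Z$ has survival function $F$. Let $\mathsf P_F^n$ be the law of the resulting sample. Note that $\mathsf K_F$ is affine in $F$.

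We first reduce the lower bounds to a comparison of two mixtures.

**Proposition 5.1.** *Let $\Lambda$ be compactly supported with $\Lambda((t,\infty))>\alpha$, and let $H_n$ be its image under $w\mapsto\varepsilon_nw$. Let $\phi_n$ be positive on $[0,\infty)$ and ultimately constant, with $\phi_n(0)=1$ and $\log\phi_n$ Lipschitz with constant $\eta/2$. If the total variation distance between $\mathsf P^n_{L_{G_n}}$ and $\mathsf P^n_{\phi_nL_{H_n}}$ tends to 0, then $t$ is unavoidable on $\mathcal P_n(\eta)$.*

**Proof:** For large $n$, $a\ge1/2$ on the support of $H_n$. Then $F_v(z)=\phi_n(z)e^{-a(v)z}$ is a survival function, and $|\log\phi_n(z)|\le\eta a(v)z$. Therefore any measurable $V$ with values in this support defines, through $\mathsf K_{F_{V(x)}}$, a model in $\mathcal P_n(\eta)$ with tail index $g/a(V)$.

Put $c=\Lambda((t,\infty))-\alpha$, and consider the event $\mathcal A=\{\mathbb P_X(\widetilde V>\varepsilon_nt)\ge c\}$. If $V(X)$ has law $H_n$, validity implies that $\mathcal A$ has probability at least $1-\zeta$. By Lemma A.3, $\mathsf P^n_{\phi_nL_{H_n}}(\mathcal A)\ge1-\zeta-1/n$. Hence $\mathsf P^n_{L_{G_n}}(\mathcal A)\ge1-\zeta-o(1)$.

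By Lemma A.3 again, $\mathsf P^n_{L_{G_n}}$ is within $1/n$ of an average of sample laws from $\mathcal P_n(0)$, all with error law $G_n$. Under one of them, $\mathcal A$ has probability at least $1-\zeta-o(1)$. □

**Proof of Theorem 3.3:** Put $t_0=\Gamma^\leftarrow(1-\alpha)$ and fix an integer $m\ge1$. Let $f$ be the difference between $\mathbb I\{\cdot>t_0\}$ and its projection in $L^2(\Gamma)$ on the polynomials of degree at most $m$. Then $f$ is bounded on the support of $\Gamma$. It is nonzero in $L^2(\Gamma)$, because a polynomial that vanishes on an interval vanishes everywhere.

For $0<c_1\le1/(2\|f\|_\infty)$, the law $\Lambda=(1+c_1f)\Gamma$ has the same first $m$ moments as $\Gamma$, and
$$\Lambda((t_0,\infty))=\alpha+c_1\int f^2d\Gamma>\alpha.$$
Thus $\Lambda((t,\infty))>\alpha$ for some $t>t_0$. It remains to choose $m$, $c_1$ and $\phi_n$ so that Proposition 5.1 applies.

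Suppose that the first part of (3.1) fails. Then $k\varepsilon_n^{2m+2}\to0$ along a subsequence, for some $m$. By Lemma A.4, we may take $\phi_n=1$.

Suppose that the second part fails. Then $\eta\ge c_2\varepsilon_n\sigma_n^m$ along a subsequence, for some $m\ge1$ and $c_2>0$. Put $z_n=4\log k$ and
$$\phi_n(z)=\frac{L_{G_n}(\min(z,z_n))}{L_{H_n}(\min(z,z_n))}.$$
The survival functions $L_{G_n}$ and $\phi_nL_{H_n}$ agree on $[0,z_n]$. Once the Lipschitz condition is checked, the distance between the sample laws is therefore at most $kL_{G_n}(z_n)\le ke^{-z_n/2}\to0$.

To check it, let $\mathbb E_z$ and $\mathrm{Cov}_z$ refer to the law proportional to $e^{-a(\varepsilon_nw)z}\Gamma(dw)$. For $z<z_n$,
$$(\log\phi_n)'(z)=\frac{c_1\,\mathrm{Cov}_z\big(f(w),a(\varepsilon_nw)\big)}{1+c_1\mathbb E_zf(w)}.$$
The denominator is at least $1/2$, and the covariance is $O(\varepsilon_n)$ for all $z$. When $y:=\varepsilon_n(1+z)\le1$, Taylor's formula in $w$ and the orthogonality of $f$ to polynomials of degree at most $m$ give
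$$\int fe^{-(a-1)z}d\Gamma=O(y^{m+1}),\qquad\int f\,(a-1)e^{-(a-1)z}d\Gamma=O(\varepsilon_ny^m),$$
where $a=a(\varepsilon_nw)$. In this range $\int e^{-(a-1)z}d\Gamma$ is bounded away from 0, so the covariance is $O(\varepsilon_ny^m)$. Altogether,
$$|(\log\phi_n)'(z)|\le Cc_1\varepsilon_n\min(1,\varepsilon_n(1+z_n))^m\le C'c_1\varepsilon_n\sigma_n^m,$$
where $C'$ does not depend on $c_1$ or $n$. This is at most $\eta/2$ if $c_1$ is small enough. □

**Proof of Theorem 3.4:** (i) Fix $t>t_r(\alpha)$, and choose $\alpha'<\alpha$ with $t>t_r(\alpha')$. Suppose that, along a subsequence, there are laws $H_n$ satisfying (5.2) and $H_n^\leftarrow(1-\alpha)>\varepsilon_nt$.

Since $\delta=O(k^{-1/2})=o(\varepsilon_n^{2r})$, Lemma A.1 shows that the first $2r$ moments of $v/\varepsilon_n$ under $H_n$ converge to those of $\Gamma$. These rescaled laws are tight. By uniform integrability and Fatou's lemma, any limit point $\Lambda$ belongs to $\mathcal M_r$. It also satisfies $\Lambda([t,\infty))\ge\alpha>\alpha'$, so that $t_r(\alpha')\ge t$, a contradiction. Hence $\widehat t^+\le\varepsilon_nt$ on $\Omega_n$ for all large $n$.

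(ii) Lemma A.5 provides a finitely supported $\Lambda$ that shares its first $2r+1$ moments with $\Gamma$ and satisfies $\Lambda((t,\infty))>\alpha$. Apply Lemma A.4 with $m=2r+1$, and then Proposition 5.1 with $\phi_n=1$. □

**Proof of Proposition 3.1:** Let $Y$ be uniform on $(0,q(x))$ with probability $1-p(x)$, and Pareto above $q(x)$ with index $g(x)$ otherwise. This law is affine in $p(x)$.

Suppose that $p(X)$ is uniform on $\{u/2,3u/2\}$. Then, with probability at least $1-\zeta$, we have $\widetilde Q\ge(3/2)^g\check Q(\beta|\cdot)$ on a set of $\mathbb P_X$-probability at least $1/2-\alpha$. By Lemma A.3, an average of such sample laws is within $1/n$ of the sample law for $p\equiv u$. In that model, $Q(\beta|\cdot)=\check Q(\beta|\cdot)$. □

### 5.4. Proof of Theorem 4.1

All remainder terms below are uniform in $x$. Fix $x$ and condition on $M_x\ge\sqrt n$. The local responses are independent, with survival function $\bar S(y)=\mathbb E[S(y|X)\,|\,X\in B(x,h)]$.

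For $T/(2A)\le\log y\le2AT$, we have $y^\rho=o(\eta)$ and $\eta=o(\omega_n^2)$. By $(H_U)$ and $(H_X)$,
$$\log S(y|x')=b(x)-\frac{\log y}{\gamma(x)}+O(T\omega_n),\qquad x'\in B(x,h).\tag{5.5}$$
The same expansion holds for $\log\bar S(y)$. By [17], with probability at least $1-2e^{-2n^{1/4}}$, the local empirical survival function is uniformly within $n^{-1/8}=o(u\omega_n)$ of $\bar S$. Inverting (5.5) then gives
$$\log\widehat Q_n(\beta|x)=\gamma(x)\big(b(x)+\log(1/\beta)\big)+O(T\omega_n),\qquad\beta\in[\tau u,u].$$

Given $\widehat Q_n(u|x)=y$, the $\lfloor uM_x\rfloor$ log-excesses over $y$, taken in random order, are independent with survival function $\bar S(ye^z)/\bar S(y)\le e^{-z/(2A)}$. Their mean is
$$\mathbb E\Big[\gamma(X)\frac{S(y|X)}{\bar S(y)}\,\Big|\,X\in B(x,h)\Big]+O(y^\rho)=\bar\gamma(x)+O(T\omega_n^2).$$
Indeed, the weights $S(y|X)/\bar S(y)$ have mean 1 and equal $1+O(T\omega_n)$, while $|\gamma(X)-\bar\gamma(x)|\le2\omega_n$. By Bernstein's inequality, the average of the log-excesses is within $\omega_n^2$ of this mean, except with probability at most $2\exp(-cu\sqrt n\,\omega_n^4)$ for some $c>0$. Thus, except with probability at most $3e^{-n^{1/4}}$,
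$$\begin{gathered}g(x)=\bar\gamma(x)+O(T\omega_n^2),\qquad\log q(x)=\gamma(x)(b(x)+T)+O(T\omega_n),\\ p(x)/u=1+O(T\omega_n).\end{gathered}\tag{5.6}$$

By $(H_X)$, Fubini's theorem and Markov's inequality, the training sample has the following two properties with probability tending to 1:

- the pilot abstains on a set of $\mathbb P_X$-probability $o(1)$;
- the set where it does not abstain and (5.6) fails has $\mathbb P_X$-probability at most $e^{-n^{1/5}}$.

Fix a sequence of such samples. Then $\mathbb E|p(X)/u-1|\to0$ and $k\sim nu$. The exceptional set has $\mathbb P^*$-probability at most $2e^{-n^{1/5}}/u\le1/n$. Since $q^\rho=o(\eta)$ wherever (5.6) holds, $(H_\eta)$ is satisfied. At those points we also have
$$V=B_n+O(T\omega_n^2)=O(\omega_n).$$
Part (i) follows from Theorem 3.1, with $v_0=0$, $R$ a large multiple of $\omega_n$, and $m$ the largest even integer not exceeding $(\log\log n)/(2c_0)$.

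For (ii), note that $\varepsilon_n\ge\omega_n^2$ eventually. The exceptional set therefore contributes $o(1)$ to $\mathbb E^*e^{\kappa|W_n|}$. Elsewhere $d\mathbb P^*/d\mathbb P_X\le2$, and $V-B_n=o(\varepsilon_n)$ uniformly where the pilot does not abstain. Thus $(H_\Gamma)$ holds.

Condition (3.1) holds because $\log(1/\varepsilon_n)=O(\log\log n)$ and $\eta=o(\varepsilon_n^m)$ for all $m$. Condition (3.2) follows from (5.6) and the assumptions on $\beta_n$. Theorem 3.2 completes the proof. □

## APPENDIX

The first lemma converts closeness of mixtures into closeness of moments.

**Lemma A.1.** *If $\|L_H-L_G\|_\infty\le\delta'$ and $|v_0|\le1$, then for all $j\ge1$,*
$$\Big|\int(v-v_0)^j\,d(H-G)\Big|\le4^j\delta'.$$

**Proof:** Put $y=(1+v)/2=1/(1+a(v))$. For $i\ge1$,
$$\int y^i\,dH=\int_0^\infty L_H(z)\frac{z^{i-1}e^{-z}}{(i-1)!}\,dz,$$
so that $|\int y^i\,d(H-G)|\le\delta'$. Now expand $(v-v_0)^j=(2y-1-v_0)^j$ in powers of $y$. □

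The next lemma passes from moments to laws.

**Lemma A.2.** *In the setting of Lemma A.1, let $m\ge2$ be even and $R\in(0,2]$. If $\int(v-v_0)^mdG\le R^m$ and $\delta'\le(R/6)^m$, then $\int(v-v_0)^mdH\le2R^m$ and $d_W(H,G)\le26R/m$.*

**Proof:** The first claim follows from Lemma A.1. For the second, we use Bohman's density $4\pi\cos^2(x/2)/(x^2-\pi^2)^2$. It has variance $\pi^2$, and its characteristic function vanishes outside $[-1,1]$.

Let $\xi$ have this density and let $f$ be 1-Lipschitz. Put $B=m/(eR)$ and $f_B(v)=\mathbb Ef(v+\xi/B)$. Then $\|f-f_B\|_\infty\le\pi/B$. The derivative $f_B'$ is bounded by 1 and has spectrum in $[-B,B]$. Bernstein's inequality for band-limited functions gives $\|f_B^{(j)}\|_\infty\le B^{j-1}$ for $j\ge1$. By Taylor's formula at $v_0$ and Lemma A.1,
$$\Big|\int f_B\,d(H-G)\Big|\le\frac1B\Big[\delta'\sum_{j=1}^m\frac{(4B)^j}{j!}+2\frac{(BR)^m}{m!}\Big].$$
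The sum is at most $(4/R)^me^{m/e}\le(6/R)^m$, and $(BR)^m\le m!$. The right-hand side is thus at most $3/B$. By Kantorovich duality, $d_W(H,G)\le(2\pi+3)/B\le26R/m$. □

We now show that a covariate may carry no usable information about the error.

**Lemma A.3.** *Let $\mathbb P_X$ be atomless, $H$ a compactly supported law on $\mathbb R$, and $(\mathsf K_v)$ a measurable family of conditional laws of $Y$ given $X$. There is a random function $V$, with values in the support of $H$, such that every realization maps $\mathbb P_X$ to $H$ and the following holds. The sample law under $\mathsf K_{V(x)}(\cdot|x)$, averaged over $V$, is within $1/n$ in total variation of the sample law under $\int\mathsf K_vH(dv)$.*

**Proof:** Choose a measurable $U:\mathcal E\to[0,1)$ such that $U(X)$ is uniform. Let $N=n^3$ and let $s_0,\dots,s_{N-1}$ be independent uniform variables on $[0,1)$. Put
$$V(x)=H^\leftarrow\big(\{NU(x)+s_{\lfloor NU(x)\rfloor}\}\big),$$
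where $\{\cdot\}$ is the fractional part and $H^\leftarrow(0)$ is the minimum of the support. Every realization maps $\mathbb P_X$ to $H$.

With probability at least $1-1/n$, the integers $\lfloor NU(X_i)\rfloor$ are distinct. Given such covariates, the $V(X_i)$ are independent with law $H$. □

Mixing laws with common moments generate close samples.

**Lemma A.4.** *Let $G$ and $H$ be supported in $[-R,R]$, with $R\le1/20$, and have the same first $m$ moments. The total variation distance between $\mathsf P^n_{L_G}$ and $\mathsf P^n_{L_H}$ is at most $8\sqrt{nu}\,(10R)^{m+1}$.*

**Proof:** Let $f_v(z)=a(v)e^{-a(v)z}$, and let $f_G$ and $f_H$ be the mixture densities. For complex $v$ with $|v|\le1/10$, we have $|a(v)-1|\le2/9$, and so $|f_v(z)|\le(11/9)e^{-7z/9}$. Cauchy's estimates for the Taylor coefficients in $v$ yield
$$|f_H(z)-f_G(z)|\le\tfrac{44}9\,e^{-7z/9}(10R)^{m+1}.$$
Also $f_G(z)\ge(7/9)e^{-11z/9}$. The $\chi^2$-divergence between single observations is therefore at most $100u(10R)^{2m+2}$. It bounds their Kullback–Leibler divergence, and Pinsker's inequality gives the result. □

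The final lemma constructs the least favorable laws of Theorem 3.4.

**Lemma A.5.** *If $t<t_r(\alpha)$, there is a finitely supported law $\Lambda$ with the same first $2r+1$ moments as $\Gamma$ and such that $\Lambda((t,\infty))>\alpha$.*

**Proof:** Choose $\Lambda_0\in\mathcal M_r$ with $\Lambda_0((t,\infty))>\alpha$. By the Richter–Tchakaloff theorem [19, Theorem 1.24], the integrals of finitely many integrable functions can be reproduced by a finitely supported measure. We may thus assume that $\Lambda_0$ has finite support.

Choose $\vartheta\in(0,1)$ with $(1-\vartheta)\Lambda_0((t,\infty))>\alpha$. Define a linear form on polynomials by
$$\ell(P)=\frac1\vartheta\Big(\int P\,d\Gamma-(1-\vartheta)\int P\,d\Lambda_0\Big).$$
The matrix $(\ell(w^{i+j}))_{0\le i,j\le r}$ is the Hankel matrix of $\Gamma$ with a nonnegative number added to its last diagonal entry. It is therefore positive definite, and $\langle P_1,P_2\rangle=\ell(P_1P_2)$ is an inner product on the polynomials of degree at most $r$.

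Define a symmetric operator $\mathsf J$ on this space by $\langle\mathsf JP_1,P_2\rangle=\ell(wP_1P_2)$. Then $\mathsf J^i1=w^i$ for $i\le r$, so that $\langle\mathsf J^j1,1\rangle=\ell(w^j)$ for $j\le2r+1$. The spectral measure $\Lambda_1$ of $\mathsf J$ at the vector $1$ is a finitely supported law with these moments. Take $\Lambda=(1-\vartheta)\Lambda_0+\vartheta\Lambda_1$. □

## REFERENCES

[1] Armstrong, T.B.; Kolesár, M. and Plagborg-Møller, M. (2022). Robust empirical Bayes confidence intervals, *Econometrica*, **90**, 2567–2602.

[2] Barber, R.F. (2020). Is distribution-free inference possible for binary regression?, *Electronic Journal of Statistics*, **14**, 3487–3524.

[3] Cai, T.T.; Low, M. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions, *Journal of the American Statistical Association*, **109**, 1054–1070.

[4] Chaouch, M. and Bouchentouf, A.A. (2026). Conditional extreme market risk forecasting from intraday return curves, arXiv:2611.38974.

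[5] Cox, D.R. (1983). Some remarks on overdispersion, *Biometrika*, **70**, 269–274.

[6] Daouia, A.; Gardes, L.; Girard, S. and Lekina, A. (2011). Kernel estimators of extreme level curves, *Test*, **20**, 311–333.

[7] Engelke, S.; Gnecco, N. and Sabourin, A. (2026). Extrapolation in statistical learning with extreme value theory, arXiv:2605.01909.

[8] Gardes, L. and Girard, S. (2012). Functional kernel estimators of large conditional quantiles, *Electronic Journal of Statistics*, **6**, 1715–1744.

[9] Gardes, L. and Stupfler, G. (2019). An integrated functional Weissman estimator for conditional extreme quantiles, *REVSTAT*, **17**, 109–144.

[10] Genovese, C. and Wasserman, L. (2008). Adaptive confidence bands, *Annals of Statistics*, **36**, 875–905.

[11] Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis, *Journal of the American Statistical Association*, **117**, 1149–1166.

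[12] Jewell, N.P. (1982). Mixtures of exponential distributions, *Annals of Statistics*, **10**, 479–484.

[13] Kong, W. and Valiant, G. (2017). Spectrum estimation from samples, *Annals of Statistics*, **45**, 2218–2247.

[14] Li, K.-C. (1989). Honest confidence regions for nonparametric regression, *Annals of Statistics*, **17**, 1001–1008.

[15] Low, M.G. (1997). On nonparametric confidence intervals, *Annals of Statistics*, **25**, 2547–2554.

[16] Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities, *Electronic Journal of Statistics*, **6**, 1745–1778.

[17] Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Annals of Probability*, **18**, 1269–1283.

[18] Peng, L.; Li, S. and Song, X. (2026). Neyman orthogonalized specification tests for conditional tail index models, arXiv:2611.07219.

[19] Schmüdgen, K. (2017). *The Moment Problem*, Springer.

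[20] Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations, *Journal of the American Statistical Association*, **73**, 812–815.

[21] Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments, *Annals of Statistics*, **48**, 1981–2007.

[22] Yang, T.T. (2026). Testing tail-index homogeneity via exceedance-covariate independence, arXiv:2610.21019.
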